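# Optimal Rates for Quantized Control Policies with Convex Codecells in Smooth Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the loss incurred in a smooth Markov decision process when the control must be constant on each of $k$ convex subsets of the state space. The state is $n$-dimensional and the action ranges over a cube of dimension $d\le n$. Suppose that the cost and the transition kernel have bounded derivatives up to a finite order depending on $n$ and $d$, and that the initial and transition densities obey a polynomially decaying bound. We show that some stationary policy with $k$ convex codecells then loses only $O(k^{-4/(n+d)})$ in discounted cost and, under a minorization condition, in average cost. Nothing is assumed about the optimal policy, which may be discontinuous and non-unique. The order cannot be improved, even by adaptive quantizers, if the transition densities are bounded below near one state at which the optimal action is interior and satisfies generic nondegeneracy conditions. We also show that the number of derivatives needed for a uniform bound of this order cannot be independent of the dimensions.

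**Index Terms:** Markov decision processes, quantization, convex codecells, decision trees, rates of convergence.

## I. Introduction

A quantized stationary policy divides the state space into finitely many cells and applies one action on each. Saldi, Linder, and Yüksel [1] showed that such policies are nearly optimal for a large class of Markov decision processes (MDPs), and bounded the discounted loss by $O(k^{-1/d})$ for $k$ levels in $\mathbb R^d$; see also [2]. Their cells are obtained by rounding an optimal policy, so they can be as complicated as that policy. They therefore asked what can be achieved by structured quantizers, in particular by quantizers with convex codecells. This paper answers the question for smooth models.

The usual way to obtain convex cells is to discretize the state space. For Lipschitz models in $\mathbb R^n$ this gives a discounted loss of order $k^{-1/n}$ [3], [4]; unbounded spaces are treated in [5]. With bounded second derivatives the natural order is $k^{-2/n}$, as in max-plus approximation of value functions [6]. Structural conditions under which optimal decision regions are themselves convex are studied in [7].

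The closest earlier work is in approximation theory. Davydov [8] showed that a scalar function with two derivatives can be approximated within $O(k^{-2/(n+1)})$ by constants on $k$ convex cells, by cutting small cubes into thin parallel slices. This order is sharp if the Hessian is definite somewhere; see [9] for extensions and earlier references. Applied to each coordinate, his construction gives the exponent $4/(n+d)$ when the optimal policy is twice continuously differentiable and takes interior values. However, smooth models need not have smooth optimal policies. The optimal action minimizes a function that is in general nonconvex. It can jump, move with unbounded speed, or fail to be unique, and its switching surfaces can have infinite area.

We prove three results.

1. For every sufficiently smooth model with suitably bounded densities, a stationary policy with $k$ convex cells has loss $O(k^{-4/(n+d)})$. The constant depends only on bounds for the model, and the policy is a decision tree with affine tests.
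2. This order is optimal under a local lower bound on the densities and nondegeneracy conditions at one state. The latter are generic wherever an optimal action is interior. Under similar conditions, axis-parallel cells cannot beat $k^{-2/n}$.
3. If only $s$ derivatives are bounded, the worst-case loss is at least of order $k^{-(s+2d)/(n(d+1))}$. Hence no fixed number of derivatives suffices for the first result in all dimensions.

The upper bound uses Davydov's slicing and Yomdin's idea of replacing smooth functions by polynomials and parametrizing the resulting semialgebraic sets [10], [11]. We need this parametrization in the cylindrical form proved by Novikov and Zack [12].

Section II describes the model and the problem. Sections III, IV, and V present the three results in turn, and Section VI lists open questions. The longer proofs are in the Appendix.

## II. Markov Decision Processes

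The state space $\mathsf X$ is a closed convex subset of $\mathbb R^n$ with nonempty interior, possibly $\mathbb R^n$ itself. The action space is $\mathsf A=[-1,1]^d$, where $1\le d\le n$. Let $p(\,\cdot\,|x,a)$ be the transition kernel, $\mu$ the initial distribution, and $c:\mathsf X\times\mathsf A\to\mathbb R$ the one-stage cost. Policies may be randomized and history dependent [13]. The two criteria are
$$
w_\beta(\pi)=E^\pi_\mu\sum_{t=0}^\infty\beta^tc(x_t,a_t),\qquad
w_A(\pi)=\limsup_{T\to\infty}\frac1T\,E^\pi_\mu\sum_{t=0}^{T-1}c(x_t,a_t),
$$
where $0<\beta<1$. For either criterion $w$, the *loss* of $\pi$ is $\Delta(\pi)=w(\pi)-\inf_{\pi'}w(\pi')$.

Write $pu(x,a)=\int u(y)\,p(dy|x,a)$. The following assumptions involve an integer $s\ge2$ and a constant $L\ge1$.

- **(a)** The cost $c$, and $pu$ for every measurable $u$ with $|u|\le1$, extend to $C^s$ functions on $\mathbb R^n\times\mathbb R^d$ whose partial derivatives of orders $0,\dots,s$ are bounded by $L$.
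- **(b)** The measures $\mu$ and $p(\,\cdot\,|x,a)$ have Lebesgue densities bounded by $L(1+|y|)^{-n-4}$.
- **(c)** There is a measure $\nu$ with $\nu(\mathsf X)\ge1/L$ such that $p(\,\cdot\,|x,a)\ge\nu$ for all $(x,a)$.

Assumption (c) is needed only for the average cost, and it is in force whenever that criterion is considered. All results below hold for both criteria.

For the discounted cost, let $V$ be the bounded solution of $V=\min_a(c+\beta pV)$ and put $Q=c+\beta pV$. For the average cost, the map $u\mapsto\min_a(c+pu)-\nu(u)$ is a contraction of modulus $1-\nu(\mathsf X)$. Let $V$ be its fixed point and put $Q=c+pV$. In both cases (a) shows that $Q$ has an extension whose $C^s$ norm is bounded in terms of $L$ and $\beta$. Define the *regret*
$$
R(x,a)=Q(x,a)-\min_{a'\in\mathsf A}Q(x,a'). \tag{1}
$$
We have $c=R+V-\beta pV$ in the first case and $c=R+V-pV+\nu(V)$ in the second. Summing along a trajectory, and noting that a measurable minimizer in (1) has zero regret, gives the standard identities
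$$
\Delta(\pi)=\sum_{t=0}^\infty\beta^tE^\pi_\mu R(x_t,a_t)
\quad\text{and}\quad
\Delta(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}E^\pi_\mu R(x_t,a_t), \tag{2}
$$
respectively.

### A. Notation and Conventions

We write $|\cdot|$ for Euclidean norms, operator norms, and Lebesgue measure, and put $I=[0,1]^n$. The first two derivatives of a map $f$ are $\partial f$ and $\partial^2f$. The letters $C$ and $\gamma$ denote positive constants that may change from line to line.

A *tree partition* of a convex set is obtained by repeatedly cutting one of the current cells into the parts $\{\ell<0\}$ and $\{\ell\ge0\}$, where $\ell$ is affine. A cut that leaves a part of zero volume is skipped. Restricting a tree partition to a convex subset, or refining its cells by tree partitions, again gives a tree partition. Cell boundaries are null sets and are ignored in integrals.

### B. Problem Formulation

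**Definition 1.** A map $q:\mathsf X\to\mathsf A$ is a *convex quantizer with $k$ cells* if $\mathsf X$ can be partitioned into at most $k$ convex Borel sets on each of which $q$ is constant. It is a *tree quantizer* if the partition is a tree partition.

We identify $q$ with the stationary policy $a_t=q(x_t)$. Let $\Pi_k$ be the larger class of policies $a_t=q_t(x_t)$, where $q_t$ is a convex quantizer with $k$ cells selected on the basis of $(x_0,a_0,\dots,x_{t-1},a_{t-1})$ and independent randomness. We consider two problems.

- **(P1)** Bound the least loss of a convex quantizer with $k$ cells, using only assumptions on $c$, $p$, and $\mu$.
- **(P2)** Decide whether any policy in $\Pi_k$ can achieve a better order.

## III. Approximation by Quantizers with Convex Codecells

The following theorem, which solves (P1), is our main result.

**Theorem 1.** There is an integer $s_0=s_0(n,d)$ with the following property. Suppose that (a) holds with $s=s_0$, that (b) holds, and, for the average cost, that (c) holds. Then for every $k\ge1$ there is a tree quantizer $q$ with $k$ cells such that
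$$
\Delta(q)\le Ck^{-4/(n+d)},
$$
where $C$ depends only on $n$, $d$, $L$, and, for the discounted cost, $\beta$.

The proof rests on a static statement, which is established in Appendix B.

**Proposition 1.** There are $s_0$ and $C$, depending only on $n$ and $d$, such that the following holds. Let $Q\in C^{s_0}(\mathbb R^n\times\mathbb R^d)$ have all partial derivatives of orders $0,\dots,s_0$ bounded by $1$, and define $R$ by (1). Then for every integer $m\ge1$ there is a tree quantizer $q:I\to\mathsf A$ with at most $Cm^{n+d}$ cells such that
$$
\int_IR(x,q(x))\,dx\le Cm^{-4}.
$$

*Proof of Theorem 1.* Extend $Q$ to $\mathbb R^n\times\mathbb R^d$. Fix $\alpha$ with $n/(n+d)<\alpha<1$ and an integer $m\ge1$. For $j\in\mathbb Z^n$ put $\langle j\rangle=1+\max_i|j_i|$. On each cube $j+I$ with $\langle j\rangle\le m$, apply Proposition 1 to a constant multiple of $Q$, with
$$
m_j=\lceil m\langle j\rangle^{-\alpha}\rceil\le2m\langle j\rangle^{-\alpha}.
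$$
These cubes fill a larger cube. Divide its complement into $2n$ convex cells and use any action there. The result is a tree quantizer $q$ whose number of cells is at most
$$
2n+Cm^{n+d}\sum_j\langle j\rangle^{-\alpha(n+d)}\le C_1m^{n+d}.
$$
Since $R$ is bounded,
$$
\int_{\mathbb R^n}\frac{R(x,q(x))}{(1+|x|)^{n+4}}\,dx
\le Cm^{-4}+Cm^{-4}\sum_j\langle j\rangle^{-n-4+4\alpha}\le Cm^{-4}. \tag{3}
$$
Restrict $q$ to $\mathsf X$. The law of every $x_t$ satisfies the density bound in (b), so (2) and (3) give $\Delta(q)\le Cm^{-4}$. Take the largest $m$ with $C_1m^{n+d}\le k$. If $k<C_1$, a constant quantizer suffices. ∎

**Remark 1.** A sufficiently small change of the levels makes them distinct and preserves (3). The codecells $q^{-1}(a)$ are then themselves convex. By composition, Theorem 1 also covers any action space that is the image of $[-1,1]^d$ under a smooth map, such as a ball or a simplex.

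**Remark 2.** Under (a) with $s=2$ and (b), unrestricted cells achieve $O(k^{-2/d})$: round the optimal action to a uniform grid containing the vertices of $\mathsf A$. The first-order term in the regret then vanishes. Axis-parallel cells achieve $O(k^{-2/n})$: on each cube of side $m_j^{-2}$ use an action that is optimal at its center, and apply Lemma 2 in Appendix A. Thus the number $\varepsilon^{-(n+d)/4}$ of convex cells that suffices for loss $\varepsilon$ is the geometric mean of the corresponding numbers $\varepsilon^{-d/2}$ and $\varepsilon^{-n/2}$.

**Example 1.** Let $\mathsf X=\mathbb R^n$ and
$$
x_{t+1}=F(x_t,a_t)+v_t,
$$
where $x_0$ and the i.i.d. vectors $v_t$ are independent and nondegenerate Gaussian. Suppose that $F$, $c$, and their derivatives up to order $s_0$ are bounded. Then $pu$ is a Gaussian convolution of $u$ composed with $F$, which gives (a). Boundedness of $F$ gives (b) and (c). Theorem 1 therefore applies, with no convexity requirement on $F$ or $c$.

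## IV. Order Optimality

We now turn to (P2). Suppose that (a) holds with $s\ge3$, and let $\bar x$ be an interior point of $\mathsf X$. We use the following local assumptions.

- **(d)** There are $\theta>0$ and a neighborhood $U$ of $\bar x$ such that $p(B|x,a)\ge\theta|B\cap U|$ for all $(x,a)$ and all Borel sets $B$.
- **(e1)** The function $Q(\bar x,\cdot)$ has a unique minimizer on $\mathsf A$. This minimizer is interior, and the Hessian of $Q(\bar x,\cdot)$ there is positive definite.

By (e1), the implicit function theorem, and compactness of $\mathsf A$, the optimal action near $\bar x$ is a $C^2$ function $f$, and
$$
R(x,a)\ge\gamma|a-f(x)|^2\qquad\text{for $x$ near $\bar x$ and all }a\in\mathsf A. \tag{4}
$$
The next two conditions concern $f$.

- **(e2)** For some unit vector $\xi\in\mathbb R^d$, the following $(n+d)\times(n+d)$ matrix is nonsingular:
$$
\mathcal M=\begin{pmatrix}\partial^2(\xi\cdot f)(\bar x)&\partial f(\bar x)^{\mathsf T}\\ \partial f(\bar x)&0\end{pmatrix}.
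$$
- **(e3)** No column of $\partial f(\bar x)$ is zero.

For $d=1<n$, condition (e2) says that the level surface of $f$ through $\bar x$ is regular there and has nonzero Gaussian curvature, of either sign.

**Theorem 2.** Suppose that (a) holds with $s\ge3$ and that (d) and (e1) hold, together with (c) for the average cost. There is $\gamma>0$ such that for all $k$ and all $\pi\in\Pi_k$:

1. if (e2) holds, then $\Delta(\pi)\ge\gamma k^{-4/(n+d)}$;
2. if (e3) holds and all cells used by $\pi$ are intersections of $\mathsf X$ with axis-parallel boxes, then $\Delta(\pi)\ge\gamma k^{-2/n}$.

The theorem follows from an estimate for a single cell, proved in Appendix C.

**Proposition 2.** Let $f$ be $C^2$ near $\bar x$ and let $U$ be a sufficiently small axis-parallel cube centered at $\bar x$. Under (e2), there is $\gamma>0$ such that
$$
\int_K|f(x)-a|^2dx\ge\gamma|K|^{1+4/(n+d)}
$$
for all convex $K\subset U$ and all $a\in\mathbb R^d$. Under (e3), the same holds for axis-parallel boxes $K\subset U$ with the exponent $1+2/n$.

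*Proof of Theorem 2.* Shrink $U$ so that (d), (4), and Proposition 2 all apply. Put $\alpha=4/(n+d)$ in the first case and $\alpha=2/n$ in the second. For $t\ge1$, condition on the past and on the randomization. This fixes the cells $K_1,\dots,K_k$ of $q_t$, and $x_t$ has conditional law $p(\,\cdot\,|x_{t-1},a_{t-1})$. The conditional mean of $R(x_t,a_t)$ is therefore at least
$$
\gamma\sum_{i=1}^k|K_i\cap U|^{1+\alpha}\ge\gamma|U|^{1+\alpha}k^{-\alpha},
$$
by Jensen's inequality. Now apply (2). ∎

**Example 2.** The system in Example 1 satisfies (d) at every state. Let $c(x,a)=|a-f(x)|^2$, where $f:\mathbb R^n\to\mathsf A$ is smooth, has compact support, and near the origin equals
$$
(x_1+x_{d+1}^2+\dots+x_n^2,\ x_2,\dots,x_d). \tag{5}
$$
Then $V=0$ and $Q=c$. Conditions (e1) and (e2) hold at $\bar x=0$ with $\xi=(1,0,\dots,0)$. Hence the least loss with $k$ convex cells has exact order $k^{-4/(n+d)}$.

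This behavior is typical, as the following result shows. Its proof is in Appendix D.

**Proposition 3.** Suppose that (a) holds with $s\ge3$ and that $Q(\bar x,\cdot)$ has a minimizer in the interior of $\mathsf A$. With $p$ fixed, there are costs arbitrarily close to $c$ in $C^s$ norm for which (e1)–(e3) hold at $\bar x$. These conditions persist under sufficiently small $C^s$ changes of the cost.

## V. The Role of Smoothness

The exponent in Theorem 1 comes from second-order expansions, so one might expect a small, fixed number of derivatives to suffice. This is false. Many separate local minima can take turns being optimal, and their regions can interlace so that no large convex cell performs well.

**Theorem 3.** For every $s\ge2$ there are $L$ and $\gamma>0$, depending only on $n$, $d$, and $s$, with the following property. For every $k$ there is an MDP on $\mathsf X=I$ satisfying (a)–(c) in which
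$$
\Delta(\pi)\ge\gamma\,k^{-\frac{s+2d}{n(d+1)}}\qquad\text{for all }\pi\in\Pi_k.
$$

The proof is given in Appendix E. Comparing exponents shows that any $s_0$ for which Theorem 1 holds satisfies
$$
s_0\ge\frac{4n(d+1)}{n+d}-2d. \tag{6}
$$
In particular, $s_0\ge d+3$ when $n\ge3d$. The exponent in Theorem 3 equals $\frac2n\bigl(1+\frac{s-2}{2d+2}\bigr)$. For fixed $s$ and large $d$, the worst-case exponent for convex cells is therefore close to that for grids.

## VI. Conclusion

For sufficiently smooth MDPs with the stated density bounds, the worst-case loss of the best policy with $k$ convex codecells has order $k^{-4/(n+d)}$. Stationary decision trees with affine tests attain this order however irregular the optimal policy is, and adaptation does not improve it.

Two questions remain. Our proof gives a finite $s_0$ but does not compute it, and we do not know the least possible value beyond the bound (6). It is also open whether the least loss, multiplied by $k^{4/(n+d)}$, converges for every model covered by Theorem 1.

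## Appendix

In Appendices A and B, all constants depend only on $n$ and $d$.

### A. Two Lemmas

A semialgebraic set has *complexity at most $D$* if it is described by a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. The complexity of a map is that of its graph. We write $\operatorname{poly}(D)$ for a quantity bounded by $CD^\kappa$, where $C$ and $\kappa$ depend only on $n$ and $d$.

A *cylindrical decomposition* in dimension $i$ is obtained from one in dimension $i-1$ by cutting the cylinder over each cell along the graphs of finitely many strictly ordered continuous semialgebraic functions. The new cells are the graphs and the bands they delimit. We use two standard facts, valid when the number of variables is fixed [14, Ch. 11]. Quantifier elimination increases complexity at most polynomially. A set of complexity $D$ is a union of cells of a cylindrical decomposition with $\operatorname{poly}(D)$ cells, each of complexity $\operatorname{poly}(D)$.

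The following is the semialgebraic $C^2$ case of [12, Theorem 1.19], restricted to open cells.

**Theorem A (Novikov and Zack).** Let $g:(0,1)^n\to[-2,2]^d$ be semialgebraic of complexity at most $D$. There are a cylindrical decomposition of $(0,1)^n$ into $\operatorname{poly}(D)$ cells and, for each open cell $E$, a bijection $\varphi_E:(0,1)^n\to E$, called its *chart*, such that:

1. the $i$th coordinate of $\varphi_E(u)$ depends only on $u_1,\dots,u_i$ and is strictly increasing in $u_i$;
2. if two open cells have the same projection on the first $i$ coordinates, their charts have the same first $i$ coordinates;
3. $\varphi_E$ and $g\circ\varphi_E$ are $C^2$, with partial derivatives of order at most two bounded by an absolute constant.

The first lemma turns these curved cells into a partition by simplices. Divide $I$ into $m^n$ *grid cubes* of side $1/m$. For a grid cube $K$, let $K^*$ be the concentric closed cube of side $3/m$.

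**Lemma 1.** Let $g:I\to[-2,2]^d$ be semialgebraic of complexity at most $D$.

(i) There is a tree partition of $I$ into $\operatorname{poly}(D)\,m^n$ simplices $S$, with affine maps $G_S:S\to\mathbb R^d$, such that $S$ and $G_S(S)$ have diameter at most $C/m$. Moreover, for every interior point $x$ of $S$ there is $x'\in I$ with
$$
|x-x'|+|G_S(x)-g(x')|\le Cm^{-2}.
$$
The constant $C$ does not depend on $D$.

(ii) For all but $\operatorname{poly}(D)\,m^{n-1}$ grid cubes $K$, the cube $K^*$ lies in $(0,1)^n$ and $g$ is continuous on $K^*$.

*Proof.* Apply Theorem A. The charts and their compositions with $g$ are Lipschitz, so they extend continuously to the closed cube. Their first $i$ coordinates give charts for the open cells of the induced decomposition of $(0,1)^i$.

Let $\varphi'$ be a chart in dimension $i-1$. The bands above its cell, listed from bottom to top, have charts $(\varphi'(u),\psi_j(u,t))$, $j=1,\dots,J$. Each $\psi_j$ is nondecreasing in $t$, and
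$$
\psi_1(\cdot,0)=0,\qquad\psi_j(\cdot,1)=\psi_{j+1}(\cdot,0),\qquad\psi_J(\cdot,1)=1. \tag{7}
$$

We show by induction that $[0,1]^i$ has a tree partition into simplices $\operatorname{conv}\{\varphi(u_0),\dots,\varphi(u_i)\}$, with at most $i!\,m^i$ simplices for each chart $\varphi$. Here $u_0,\dots,u_i\in[0,1]^i$ are affinely independent and lie in a cube of side $1/m$. The case $i=0$ is trivial.

Take a simplex $S'$ in dimension $i-1$, with vertices $\varphi'(u_0),\dots,\varphi'(u_{i-1})$. Fix $j$. Starting from $(t_0,\dots,t_{i-1})=0$, increase the entries by $1/m$, one at a time in cyclic order, until all equal $1$. At each stage, consider the affine function on $S'$ whose value at $\varphi'(u_l)$ is $\psi_j(u_l,t_l)$ for every $l$.

Doing this for $j=1,\dots,J$ produces, by (7), a nondecreasing sequence of affine functions on $S'$ that starts at $0$ and ends at $1$. Their graphs give a tree partition of $S'\times[0,1]$. Two consecutive functions differ at only one vertex, say the $l_0$th. The region between them is therefore the simplex spanned by the images under $(\varphi',\psi_j)$ of
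$$
(u_0,t_0),\ \dots,\ (u_{i-1},t_{i-1}),\ (u_{l_0},t_{l_0}+1/m).
$$
These points are affinely independent and lie in a cube of side $1/m$. Discard simplices of zero volume. At most $im$ remain for each $j$, which completes the induction.

Now let $S$ be a simplex in dimension $n$, with chart $\varphi$, and let $\bar g$ be the continuous extension of $g\circ\varphi$. For $x=\sum_l\lambda_l\varphi(u_l)$ in barycentric coordinates, put
$$
G_S(x)=\sum_l\lambda_l\bar g(u_l),\qquad u=\sum_l\lambda_lu_l,\qquad x'=\varphi(u).
$$
If $x$ is interior to $S$, then $u\in(0,1)^n$, so $\bar g(u)=g(x')$. The Lipschitz bounds give the two diameter estimates. Taylor expansion of $\varphi$ and $\bar g$ at $u$ gives the remaining estimate, because the linear terms cancel. This proves (i).

For (ii), the closures of the open cells cover $I$. Thus the set of points of $I$ lying in no open cell is contained in $\bigcup_E\varphi_E(\partial I)$. This union contains $\partial I$ and is covered by $\operatorname{poly}(D)\,m^{n-1}$ balls of radius $1/m$. A cube $K^*$ that avoids it lies in the union of the open cells. There $g$ is continuous, since each chart is a homeomorphism onto its cell. ∎

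The second lemma shows that an error of size $h$ in the state costs $O(h^2)$ on average, even where the optimal action jumps.

**Lemma 2.** Let $P$ be $C^2$ on $[-1,2]^n\times\mathsf A$, with $|\nabla_xP|\le1$ and $|\nabla_x^2P|\le1$. Put $R_P(x,b)=P(x,b)-\min_{\mathsf A}P(x,\cdot)$. For $0<h\le1/(2\sqrt n)$ there is $\omega:I\to[0,\infty)$ with $\int_I\omega\le Ch^2$ such that
$$
R_P(x,b)\le2R_P(x',b)+\omega(x)
$$
whenever $x\in I$, $|x-x'|\le h$, and $b\in\mathsf A$.

*Proof.* The function $\Psi(x)=|x|^2/2-\min_{\mathsf A}P(x,\cdot)$ is convex and $C$-Lipschitz on $[-1,2]^n$, and $R_P(\cdot,b)-\Psi$ is concave. Put $x''=2x'-x$. Since $R_P(x'',b)\ge0$,
$$
R_P(x,b)-2R_P(x',b)\le\Psi(x)-2\Psi(x')+\Psi(x'').
$$
Subtract from $\Psi$ a supporting affine function at $x$ to obtain $\Psi_x\ge0$ with $\Psi_x(x)=0$. The right side above is at most $\Psi_x(x'')$. With $r=2\sqrt n\,h$, the point $x''$ lies in the convex hull of the points $x\pm re_i$. Hence
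$$
\Psi_x(x'')\le\sum_{i=1}^n\bigl[\Psi(x+re_i)-2\Psi(x)+\Psi(x-re_i)\bigr]=:\omega(x).
$$
Integrate the $i$th term over $x_i\in[0,1]$. After cancellation, what remains is the difference of two integrals of $\Psi(x)-\Psi(x-re_i)$ over intervals of length $r$. Each is $O(r^2)$. ∎

### B. Proof of Proposition 1

We replace $Q$ by a polynomial, approximate its minimizer by affine maps using Lemma 1, and slice the resulting pieces. Done directly, this loses a small power of $m$, because the degree must grow with $m$. To avoid that loss we sort the grid cubes by the least eigenvalue $\delta$ of the Hessian in the action. The degree needed on a cube is then only a small power of $1/\delta$, while the number of slices drops by a factor $\delta^{1/2}$.

We may assume that $m$ exceeds a large constant, since otherwise a constant quantizer suffices.

*Step 1: Polynomial approximation.* Define $\tau(b)=(4b_i^3-3b_i)_{i=1}^d$. This map sends both $\mathsf A$ and $\frac12\mathsf A$ onto $\mathsf A$. Put $\tilde Q(x,b)=Q(x,\tau(b))$ and $\sigma=s_0-4$. Let $\|\cdot\|_4$ denote the supremum over $[-1,2]^n\times\mathsf A$ of the norms of the derivatives of orders $0,\dots,4$.

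By the simultaneous Jackson theorem [15], a function with bounded $C^{s_0}$ norm can be approximated on a cube, in $C^4$ norm and within $CD^{-\sigma}$, by a polynomial of degree at most $D$. Apply this to $Q$ and substitute $a=\tau(b)$. After dividing $Q$ by a constant, we obtain polynomials $P_D(x,b)$ of degree at most $3D$ with
$$
\|P_D\|_4\le1,\qquad\|\tilde Q-P_D\|_4\le D^{-\sigma}.
$$
Each $P_D(x,\cdot)$ factors through $\tau$, so its minimum over $\mathsf A$ is attained in $\frac12\mathsf A$.

Put $D_*=\lceil m^{4/\sigma}\rceil$ and $P=P_{D_*}$, so that $\|\tilde Q-P\|_4\le m^{-4}$. For $x\in I$, let $f(x)$ be the lexicographically least minimizer of $P(x,\cdot)$ in $\frac12\mathsf A$. By quantifier elimination, $f$ has complexity $\operatorname{poly}(D_*)$. Since $f(x)$ is an interior minimizer over $\mathsf A$,
$$
\nabla_bP(x,f(x))=0,\qquad\nabla_b^2P(x,f(x))\succeq0. \tag{8}
$$

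Let $\delta_0$ be the least power of two that is at least $m^{-1/4}$. Below, $\delta$ ranges over the powers of two in $[\delta_0,1]$. For $\delta>\delta_0$ put $D_\delta=\lceil(400\,\delta^{-5})^{1/\sigma}\rceil$ and $P^\delta=P_{D_\delta}$. For large $m$,
$$
\|P-P^\delta\|_4\le m^{-4}+\delta^5/400\le\delta^5/200. \tag{9}
$$

Let $Z^\delta$ be the set of $(x,b)\in I\times\mathsf A$ at which $\nabla_bP^\delta=0$ and $\nabla_b^2P^\delta$ is positive definite. Its fibers over $x$ are discrete and semialgebraic, hence finite. A cylindrical decomposition with the state coordinates first therefore writes $Z^\delta$ as a disjoint union of $\operatorname{poly}(D_\delta)$ graphs of maps, each of complexity $\operatorname{poly}(D_\delta)$. Extend each of these maps to $I$ by the value $(2,\dots,2)$, and call the extensions $g_{\delta,i}$.

Apply Lemma 1 to $f$ and to every $g_{\delta,i}$. There is an integer $\kappa=\kappa(n,d)\ge1$, independent of $\sigma$, such that the polynomial factors in that lemma are at most $CD_*^\kappa$ for $f$, and sum over $i$ to at most $CD_\delta^\kappa$ for the $g_{\delta,i}$. We now fix
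$$
s_0=32\kappa+4.
$$
Then
$$
D_*^\kappa\le Cm^{1/8},\qquad D_\delta^\kappa\le C\delta^{-1/4}. \tag{10}
$$

*Step 2: Classification of grid cubes.* Call a grid cube $K$ *singular* if $K^*\not\subset(0,1)^n$, or if $f$ or some $g_{\delta,i}$ is discontinuous on $K^*$. By Lemma 1(ii) and (10), the singular cubes have total volume at most
$$
\frac Cm\Bigl(m^{1/8}+\sum_\delta\delta^{-1/4}\Bigr)\le Cm^{-7/8}. \tag{11}
$$
For every other grid cube, put
$$
\lambda_K=\max_{x\in K^*}\lambda_{\min}\bigl(\nabla_b^2P(x,f(x))\bigr)\in[0,1].
$$
Its *type* is the least $\delta$ in our range with $\lambda_K\le\delta$.

*Step 3: Reduction of the degree.* We claim that if $K$ has type $\delta>\delta_0$, then for some $i$ the difference $f-g_{\delta,i}$ is $C^2$ on $K^*$, with first and second derivatives bounded by $C$.

Let $x_K$ attain $\lambda_K>\delta/2$. Put $b_K=f(x_K)$, and let $W\subset\mathsf A$ be the closed ball of radius $\delta/8$ about $b_K$. Since $\|P\|_4\le1$ and $\delta\ge m^{-1/4}$, the Hessian $\nabla_b^2P$ has eigenvalues at least $\delta/4$ on $K^*\times W$. Also, $|\nabla_bP(x,b_K)|\le C/m$ on $K^*$. If $x\in K^*$ and $f(x)\in W$, strong convexity and (8) give
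$$
|f(x)-b_K|\le\frac C{m\delta}<\frac\delta{16}.
$$
Since $f$ is continuous and $K^*$ is connected, this bound holds on all of $K^*$. The implicit function theorem then shows that $f$ is smooth there.

By (9), the Hessian $\nabla_b^2P^\delta$ has eigenvalues at least $\delta/8$ on $K^*\times W$, and $|\nabla_bP^\delta(x,f(x))|\le\delta^5/200$. The minimizer $g(x)$ of $P^\delta(x,\cdot)$ over $W$ therefore satisfies
$$
|g(x)-f(x)|\le\frac8\delta\cdot\frac{\delta^5}{200}=\frac{\delta^4}{25}<\frac\delta{16}. \tag{12}
$$
Thus $g(x)$ is interior to $W$, the map $g$ is smooth, and its graph lies in $Z^\delta$. The finitely many sets $\{x\in K^*:g(x)=g_{\delta,i}(x)\}$ are closed and disjoint, and they cover $K^*$. Hence $g=g_{\delta,i}$ on $K^*$ for a single $i$.

Write $\Phi=\nabla_bP$ and $H=\nabla_b^2P$, with all derivatives evaluated at $(x,f(x))$. Implicit differentiation gives
$$
\partial f=-H^{-1}\partial_x\Phi,\qquad
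\partial^2f[y,z]=-H^{-1}\partial^2\Phi\bigl[(y,\partial f\,y),(z,\partial f\,z)\bigr].
$$
The same formulas hold for $g$ and $P^\delta$. By (9) and (12), the first and second derivatives of $\Phi$ differ from their counterparts by $O(\delta^4)$. The inverse Hessians are $O(\delta^{-1})$, so they differ by $O(\delta^2)$. It follows that $\partial f$ and $\partial g$ are $O(\delta^{-1})$ and differ by $O(\delta^2)$. Finally,
$$
|\partial^2f-\partial^2g|\le C\bigl(\delta^2\delta^{-2}+\delta^{-1}\delta^4\delta^{-2}+\delta^{-1}\delta^2\delta^{-1}\bigr)\le C.
$$
This proves the claim.

*Step 4: Affine pieces.* If $K$ is singular or has type $\delta_0$, restrict to $K$ the partition and the affine maps that Lemma 1 provides for $f$. If $K$ has type $\delta>\delta_0$, restrict to $K$ the partition for the map $g_{\delta,i}$ found in Step 3. In this case add to each affine map the first-order Taylor polynomial of $f-g_{\delta,i}$ at the center of $K$. By Step 3, that polynomial has bounded slope and error $O(m^{-2})$ on $K^*$.

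Call the resulting cells *pieces*. In all cases, a piece $S\subset K$ carries an affine map $G$ with $\operatorname{diam}G(S)\le C/m$. Each interior point $x$ of $S$ has a *companion* $x'\in K^*\cap I$ with
$$
|x-x'|+|G(x)-f(x')|\le Cm^{-2}. \tag{13}
$$
Each simplex in Lemma 1 meets at most $C$ grid cubes. By (10), the singular cubes and the cubes of type $\delta_0$ together contain at most $Cm^{n+1/8}$ pieces. For each $\delta>\delta_0$, the cubes of type $\delta$ together contain at most $C\delta^{-1/4}m^n$ pieces.

*Step 5: Slicing.* Let $S$ be a piece in a cube of type $\delta\ge\delta_0$. Fix the companion $z$ of one of its interior points. By (8) and the definition of the type, there is a unit vector $e$ with $|\nabla_b^2P(z,f(z))e|\le\delta$.

Divide $\mathbb R^d$ into a grid of rectangular boxes whose edge along $e$ has length $\delta^{-1/2}m^{-2}$ and whose other edges have length $m^{-2}$. Their preimages under $G$ give a tree partition of $S$. Since $\delta^{1/2}m\ge1$, it has at most $C\delta^{1/2}m^d$ cells. On each cell, let the level $b$ be the value of $G$ at an interior point. By (13), $b\in\mathsf A$.

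For an interior point $x$ of this cell, (13) gives
$$
b-f(x')=te+v,\qquad|t|\le C\delta^{-1/2}m^{-2},\quad|v|\le Cm^{-2}.
$$
The segment from $(x',f(x'))$ to $(x',b)$ lies within $C/m$ of $(z,f(z))$. Along it, $H=\nabla_b^2P$ therefore satisfies $|H|\le1$ and $|He|\le\delta+C/m\le2\delta$. Taylor's theorem and (8) yield
$$
R_P(x',b)\le\tfrac12\bigl(2\delta t^2+4\delta|t||v|+|v|^2\bigr)\le Cm^{-4}. \tag{14}
$$

For a piece in a singular cube, use instead a grid of cubes of side $m^{-7/4}$ in $\mathbb R^d$. This produces at most $Cm^{3d/4}$ cells, and Taylor's theorem gives
$$
R_P(x',b)\le Cm^{-7/2}. \tag{15}
$$

We have constructed a tree quantizer $x\mapsto b(x)$ on $I$. Since $\delta_0<2m^{-1/4}$, its number of cells is at most
$$
C\sum_{\delta>\delta_0}\delta^{1/4}m^{n+d}+C\delta_0^{1/2}m^{n+d+1/8}+Cm^{n+1/8+3d/4}\le Cm^{n+d}.
$$
Apply Lemma 2 with $h=Cm^{-2}$, and use (11), (14), and (15):
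$$
\int_IR_P(x,b(x))\,dx\le Cm^{-4}+Cm^{-7/2}m^{-7/8}\le Cm^{-4}.
$$
Finally, put $q=\tau\circ b$. Since $\tau(\mathsf A)=\mathsf A$ and $|\tilde Q-P|\le m^{-4}$, we have $R(x,q(x))\le R_P(x,b(x))+2m^{-4}$. ∎

### C. Proof of Proposition 2

Assume $|K|>0$ and put $h^2=|K|^{-1}\int_K|f-a|^2$. By John's ellipsoid theorem [16], $K$ contains a closed rectangular box of volume at least $\gamma|K|$. Let its axes be the orthonormal vectors $e_1,\dots,e_n$ and its half-lengths be $3\ell_1,\dots,3\ell_n$. Let $K_1$ be the concentric box with half-lengths $\ell_i$.

For $x\in K_1$, all the points
$$
x,\qquad x+\ell_ie_i,\qquad x+\ell_ie_i+\ell_je_j\qquad(1\le i,j\le n)
$$
lie in $K$. The sum of $|f-a|^2$ over these points has mean at most $Ch^2$ as $x$ ranges over $K_1$. Fix $x$ for which this sum is at most $Ch^2$.

Write $\mathsf d_if(x)=f(x+\ell_ie_i)-f(x)$. Form a matrix $\mathcal N$ as in (e2), with $\xi\cdot\mathsf d_i\mathsf d_jf(x)$ and $\mathsf d_if(x)$ in place of the derivatives. All its entries are $O(h)$, so
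$$
|\det\mathcal N|\le Ch^{n+d}.
$$

For each $i\le n$, divide the $i$th row and the $i$th column of $\mathcal N$ by $\ell_i$. Each resulting entry is an average, over points of $U$, of the corresponding derivative in the directions $e_i$. If $U$ is small, the resulting matrix is therefore uniformly close to $\mathcal M$ written in the basis $(e_i)$. This orthogonal change of basis preserves the norm and the determinant of $\mathcal M$. Hence
$$
|\det\mathcal N|\ge\tfrac12|\det\mathcal M|\prod_i\ell_i^2\ge\gamma|K|^2.
$$
The two estimates give $h^2\ge\gamma|K|^{4/(n+d)}$.

If $K$ is an axis-parallel box, take $(e_i)$ to be the coordinate basis. Under (e3), for small $U$ we have $\gamma\ell_i\le|\mathsf d_if(x)|\le Ch$ for every $i$. Thus $|K|\le Ch^n$. ∎

### D. Proof of Proposition 3

We first note that small changes of $Q$ are produced by small changes of $c$. Put $\beta=1$ for the average cost. Given a smooth, compactly supported function $E(x,a)$, define
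$$
V'=V+\min_a(Q+E)-\min_aQ,\qquad c'=c+E-\beta p(V'-V).
$$
Then $c'+\beta pV'=Q+E$ and $\min_a(Q+E)-V'=\min_aQ-V$. Thus $Q+E$ is the function associated with the cost $c'$ in Section II, up to an additive constant in the average case. By (a), $\|c'-c\|_{C^s}\le C\|E\|_{C^s}$.

Let $\bar a$ be an interior minimizer at $\bar x$, and write $y=x-\bar x$ and $b=a-\bar a$. Take
$$
E=\varepsilon|b|^2+b\cdot\bigl(\Lambda y+\Gamma[y,y]\bigr),
$$
multiplied by a fixed cutoff equal to $1$ near $\{\bar x\}\times\mathsf A$. Here $\Lambda$ is linear and $\Gamma$ is symmetric bilinear, both with values in $\mathbb R^d$.

For any $\varepsilon>0$, condition (e1) holds, with a Hessian $H$ independent of $\Lambda$ and $\Gamma$. By implicit differentiation, $\Lambda$ changes $\partial f(\bar x)$ by $-H^{-1}\Lambda$. For fixed $\Lambda$, the term $\Gamma$ changes $\partial^2f(\bar x)$ by $-2H^{-1}\Gamma$. Hence $(\Lambda,\Gamma)\mapsto(\partial f(\bar x),\partial^2f(\bar x))$ is a homeomorphism.

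For $\xi=(1,0,\dots,0)$, the determinant in (e2) is a polynomial in these derivatives, and (5) shows that it is not identically zero. The same is true of the squared length of each column of $\partial f(\bar x)$. Thus (e2) and (e3) hold for arbitrarily small choices of $(\Lambda,\Gamma)$.

Finally, (a) and the contraction property show that $c\mapsto Q$ is continuous in $C^s$ norm. Conditions (e1)–(e3) are open in $C^3$ norm, so they persist. ∎

### E. Proof of Theorem 3

Let $\mu$ and every $p(\,\cdot\,|x,a)$ be uniform on $I$. Then $R=c-\min_ac$. By (2), it suffices to bound $\int_IR(x,q(x))\,dx$ from below for every convex quantizer $q$ with $k$ cells.

Let $N$ be an integer with $N^d\ge4n$, and put $M=4\lfloor N^d/(4n)\rfloor$. Choose points $a_{ij}\in\mathsf A$, for $1\le i\le n$ and $0\le j<M$, at mutual distances at least $2/N$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth and supported in the open unit ball, with $\chi(0)=1$. Define
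$$
c(x,a)=N^{-s}\Bigl[1-\sum_{i,j}\chi\bigl(N(a-a_{ij})\bigr)\cos^2\bigl(\pi(Nx_i-j/M)\bigr)\Bigr].
$$
The summands have disjoint supports, so (a)–(c) hold with $L$ independent of $N$. For every action $a$ there is a point $a_{ij}$ with $c(\cdot,a_{ij})\le c(\cdot,a)$. We may therefore assume that $q$ uses only the actions $a_{ij}$.

Change variables to $y=NMx\in[0,NM]^n$, and let $[t]_r$ be the distance from $t$ to $r\mathbb Z$. Then
$$
R(x,a_{ij})=N^{-s}\Bigl(\sin^2\frac{\pi[y_i-j]_M}{M}-\sin^2\frac{\pi\min_l[y_l]_1}{M}\Bigr).
$$
Note that $[y_i-j]_M\ge[y_i-j]_4\ge[y_i]_1$ and $\min_l[y_l]_1\le1/2$. Thus $R(x,a_{ij})\ge\gamma N^{-s}M^{-2}$ whenever
$$
[y_i-j]_4\ge1,\qquad\text{or}\qquad[y_i]_1\ge\tfrac18\ \text{ and }\ \min_l[y_l]_1\le\tfrac1{16}. \tag{16}
$$

We need an elementary estimate. Let $Y$ be uniform on a convex body of width $w$ in coordinate $l$. The density of $Y_l$ is unimodal by Brunn's theorem [16]. It is at most $n/w$, because the body contains the cones from any section to its two extreme points in that coordinate. Its total variation is therefore at most $2n/w$. If $J\subset\mathbb R$ has period $r$ and density $\vartheta$, then $\mathbf 1_J-\vartheta$ has a primitive bounded by $r$. Integration by parts gives
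$$
\Pr(Y_l\in J)\ge\vartheta-2nr/w. \tag{17}
$$

Put $w_0=32n$, and call a cell *wide* if its width in some $y$-coordinate is at least $8w_0^2$. Let
$$
E=\{y\in[0,NM]^n:[y_l]_1\ge\tfrac14\text{ for all }l\}.
$$
This set occupies the fraction $2^{-n}$ of the cube. We claim that if a wide cell $K$ of positive volume meets $E$ and has level $a_{ij}$, then (16) holds on a fraction at least $\gamma$ of $K$.

If $K$ has width at least $w_0$ in coordinate $i$, then (17) shows that the first alternative in (16) holds on at least a quarter of $K$. Otherwise, take $y^0\in K\cap E$ and put
$$
K'=y^0+\frac{K-y^0}{8w_0}\subset K.
$$
Then $[y_i]_1\ge1/8$ throughout $K'$, and $K'$ has width at least $w_0$ in some coordinate $l$. By (17), $[y_l]_1\le1/16$ on at least a sixteenth of $K'$. Since $|K'|=(8w_0)^{-n}|K|$, the claim follows.

The cells that are not wide have total volume at most $k(8w_0^2)^n$. Choose the least admissible $N$ for which this is at most $2^{-n-1}(NM)^n$. Then $N\le Ck^{1/(n(d+1))}$, and the wide cells meeting $E$ occupy a fraction at least $2^{-n-1}$ of the cube. Therefore
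$$
\int_IR(x,q(x))\,dx\ge\gamma N^{-s}M^{-2}\ge\gamma N^{-s-2d}\ge\gamma\,k^{-\frac{s+2d}{n(d+1)}}.\qquad∎
$$
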